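# Mono-SINDy: Sharp Limits on Candidate Libraries for Post-Selection Inference in Scalar Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse identification of nonlinear dynamics (SINDy) describes a trajectory by a few terms chosen from a library of candidate functions. PSI-SINDy supplies post-selection confidence intervals for their coefficients when the library is polynomial, and leaves broader libraries open. We determine how far the library can be enlarged for a scalar autonomous system observed at $M$ times in Gaussian noise. For features of frequency at most $\omega$, the minimax error for an entry of the weak design has exact order
$$\min\Big\{1,\ \frac{\omega}{\sqrt M}+\frac{\omega^3}{M\log^2M}\Big\}.$$
For $\beta$-Hölder libraries, the optimal worst-case interval length has order $M^{-1/2}+(M\log^2M)^{-\beta/3}$. On a finer scale, the boundary for root-$M$ inference lies at second differences of size $h^{3/2}\log(1/h)$. The upper bounds rest on a one-sided measurement-error correction that uses the monotonicity of scalar trajectories. Monotonicity cannot be weakened to bounded variation, under which consistent estimation already fails at frequencies of order $(M\log M)^{1/3}$.

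**Keywords:** SINDy; post-selection inference; minimax lower bounds; measurement error; monotone regression.

## 1 Introduction

SINDy (Brunton et al., 2016) fits a differential equation by choosing a few functions from a library. When the states are measured with noise, uncertainty statements about the coefficients must account for this choice and for the noise in the evaluated functions.

Islam et al. (2026) address both issues with PSI-SINDy. They thin one trajectory into independent views, correct the features for measurement error, and obtain asymptotically valid intervals for the best linear approximation (BLA) within the selected model. Their guarantee assumes a fixed polynomial library and a fixed scalar trajectory with four continuous derivatives. They list broader libraries as an open problem.

We ask which libraries admit such inference uniformly over the unknown dynamics, by any method. The answer is governed by the frequency
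$$\Omega_M=(M\log^2M)^{1/3}.$$
The contribution of a feature that oscillates much more slowly than $\Omega_M$ can be recovered from the data. At frequency $\Omega_M$ this is no longer possible.

The key idea is that a scalar autonomous trajectory is monotone, so all its Haar differences have the same sign. A measurement-error correction therefore needs to be accurate only on a half-line. This reduces the exponent in its variance from the noise variance to the cube root of the noise variance. We call the resulting procedure *Mono-SINDy*.

**Contributions.**

- We determine the minimax error of the weak design at every frequency, including the logarithmic factor (Theorems 1 and 4).
- We construct finite-sample valid post-selection intervals for nonpolynomial libraries and prove that their length has the optimal order. We also find when a uniform normal limit with the Cramér–Rao variance is available (Theorems 2, 3 and 5).
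- We show that monotone and bounded-variation trajectories have different frequency limits (Proposition 1).

**Related Work.** Weak forms avoid numerical differentiation in SINDy (Messenger and Bortz, 2021), and their consistency is studied by Messenger and Bortz (2025). Brunel et al. (2014) give large-sample intervals for smooth equations of known form. We use Gaussian data thinning (Neufeld et al., 2024) and the correction of Stefanski (1989), as PSI-SINDy does.

Smoothness thresholds for general functionals of a Gaussian mean go back to Ibragimov et al. (1986) and Nemirovski (2000); see also Koltchinskii and Zhilova (2021). That theory already suggests the power $3/2$ when the mean is estimable at rate $M^{-1/3}$. Its lower bounds range over general functionals, and it does not give the rates above. Zhou and Li (2019) combine frequency truncation with Gaussian correction. Under monotonicity, Mukherjee and Sen (2018) obtain pointwise root-$n$ limits for integral functionals of a density with twice continuously differentiable integrands.

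The closest techniques are those developed for $L_r$ norms by Lepski et al. (1999), Cai and Low (2011), and Han et al. (2020). From them we take blockwise moment-matching priors, unbiased estimation of an analytic approximant, and screening with an independent sample. The square-root substitution in Lemma 1 is the classical device for approximation near an endpoint (Timan, 1963). To our knowledge, its multiscale use as a measurement-error correction and the resulting sharp rates under monotonicity are new.

## 2 Problem Setup

We specify the model, the difficulties raised by broader libraries, and the targets.

### 2.1 Observation model and weak-form SINDy

**Observations and dynamics.** Let $t_m=(m-1)/(M-1)$. We observe
$$x_m=\mu_m+\varepsilon_m,\qquad \mu_m=x^\star(t_m),\qquad \varepsilon_m\overset{\rm iid}{\sim}N(0,\sigma^2),\qquad m=1,\dots,M,$$
with $\sigma>0$ known. The trajectory is continuously differentiable and solves $\dot x^\star=f(x^\star)$ for an unknown $f$. We assume that it stays in a known bounded interval, rescaled to $[0,1]$.

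Such a trajectory is monotone. Conversely, every strictly monotone vector is sampled from a solution for some smooth $f$. We therefore take as parameter space the set $\mathcal M$ of monotone vectors in $[0,1]^M$, with unknown direction.

**Weak form.** Fix features $\theta_1,\dots,\theta_P$ and linearly independent smooth weights $\psi_1,\dots,\psi_K$ supported in $(0,1)$. Define
$$y_k=-\frac1M\sum_m\psi_k'(t_m)\mu_m,\qquad W_{kj}=\frac1M\sum_m\psi_k(t_m)\theta_j(\mu_m),\qquad \Gamma_{kl}=\frac1M\sum_m\psi_k'(t_m)\psi_l'(t_m).$$
The matrix $\Gamma$ has a positive definite limit, and we consider only $M$ for which it is invertible. For one weight $\psi$ and one function $g$, write
$$T(g)=\frac1M\sum_m\psi(t_m)g(\mu_m).$$

### 2.2 Statistical challenges for broader libraries

1. **The usual correction is unstable.** If $V\sim N(u,s^2)$, the unbiased estimator of $\cos(\omega u)$ is $e^{s^2\omega^2/2}\cos(\omega V)$. Applied to individual observations, it is useful only up to frequencies of order $\sqrt{\log M}$.
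2. **Averaging creates bias.** Block averages reduce the noise, but a rough feature may oscillate within a block. The speed of the trajectory is unknown and is not uniformly bounded.

### 2.3 Inferential targets and feature classes

**Definition 1 (Selected BLA coefficient).** If $W_{\mathcal S}$ has full column rank, let
$$\xi_{\mathcal S}=\Xi_{\mathcal S}(y,W):=(W_{\mathcal S}^\top\Gamma^{-1}W_{\mathcal S})^{-1}W_{\mathcal S}^\top\Gamma^{-1}y .$$

This is the primary target of Islam et al. (2026), with coordinates $\xi_{j,\mathcal S}$. Let $\mathcal M_{\mathcal S}(\kappa)$ be the set of $\mu\in\mathcal M$ for which the smallest singular value of $W_{\mathcal S}$ is at least $\kappa>0$.

**Definition 2 (Band-limited features).** The class $\mathcal B_\omega$ consists of the real continuous functions with $\|g\|_\infty\le1$ whose Fourier transform is supported in $[-\omega,\omega]$.

For $0<\beta<2$ and $\lambda\in\mathbb R$, put $w(h)=h^\beta\log^\lambda(e/h)$.

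**Assumption 1 (Library regularity).** Each feature has a bounded continuous extension to $\mathbb R$ such that
$$|\theta_j(u+h)-2\theta_j(u)+\theta_j(u-h)|\le Cw(h),\qquad u\in\mathbb R,\ 0<h\le1.$$

Hölder functions of order $\beta$ satisfy this with $\lambda=0$. Twice continuously differentiable functions on $[0,1]$ satisfy it for every $\beta$ and $\lambda$. Our rates are
$$R_M(\omega)=\min\Big\{1,\frac{\omega}{\sqrt M}+\frac{\omega^3}{M\log^2M}\Big\},\qquad \ell_M=M^{-1/2}+w(1/\Omega_M).$$
Constants $c,C>0$ may depend on the fixed quantities of the problem, but never on $M$, $\omega$, $\mu$ or $g\in\mathcal B_\omega$.

## 3 Mono-SINDy

We first give the one-sided correction. It yields an estimator of the weak design at each frequency, and summing over frequencies gives inference for the BLA. Appendix A contains the full construction and the proofs.

### 3.1 Three views and a one-sided correction

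Fix $a\in(0,1)$. Gaussian thinning produces independent views
$$V_1\sim N(\mu,\sigma^2I/a),\qquad V_2,V_3\sim N(\mu,s^2I),\qquad s^2=2\sigma^2/(1-a).$$
Put $\bar V=(V_2+V_3)/2$. An arbitrary rule selects $\widehat{\mathcal S}$ from $V_1$, and all inference uses $V_2$ and $V_3$. Theorems 1–3 therefore hold conditionally on any event $\widehat{\mathcal S}=\mathcal S$ of positive probability.

**Lemma 1 (One-sided correction).** *Let $g\in\mathcal B_1$ and $\epsilon_1,\dots,\epsilon_J\in\{-1,1\}$, and let $U_1,\dots,U_J>0$ satisfy $\sum_iU_i^{-2}\le2$. Suppose that $Y_0\sim N(z,\tau_0^2)$ and $Y_i\sim N(\Delta_i,\tau_i^2)$ are independent, with known variances. There is a statistic $\widehat g$ such that, for all $z\in\mathbb R$ and $\Delta_i\ge0$,*
$$\Big|\mathbb E\widehat g-g\Big(z+\sum_i\epsilon_i\Delta_i\Big)\Big|\le C\sum_i\frac{\Delta_i}{U_i^2},\qquad \mathbb E\widehat g^{\,2}\le2\cdot18^J\exp\Big\{2\tau_0^2+2\sum_i(U_i^4\tau_i^2)^{1/3}\Big\},$$
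*where $C$ is an absolute constant.*

The unconstrained coordinate contributes $\tau_0^2$ to the exponent, whereas a nonnegative coordinate contributes a multiple of $\tau_i^{2/3}$. The bias bound is linear in the $\Delta_i$, so it can be summed along a monotone trajectory.

### 3.2 Estimation of the weak design

The view $V_2$ locates the stretches on which the trajectory moves appreciably. There we apply Lemma 1 to Haar differences of $V_3$. Elsewhere we use corrected block averages.

**Theorem 1 (Band-limited features).** *For every smooth weight $\psi$, every $\omega\ge1$ and every $g\in\mathcal B_\omega$, there is an estimator $\widehat T(g)$ such that*
$$\sup_{\mu\in\mathcal M}\big[\mathbb E\{\widehat T(g)-T(g)\}^2\big]^{1/2}\le CR_M(\omega).$$

### 3.3 Finite-sample inference for the selected BLA

**Theorem 2 (Valid selected-BLA intervals).** *Under Assumption 1, for each $\alpha\in(0,1)$ there are intervals $I_{j,\mathcal S}$ such that*
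$$\mathbb P\{\xi_{j,\mathcal S}\in I_{j,\mathcal S}\text{ for all }j\in\mathcal S\}\ge1-\alpha$$
*for every $M$ and every $\mu\in\mathcal M$ at which $\xi_{\mathcal S}$ is defined. For each $\kappa>0$ there is $C$ such that*
$$\sup_{\mu\in\mathcal M_{\mathcal S}(\kappa)}\mathbb P\{|I_{j,\mathcal S}|>C\ell_M\}\to0.$$
*The same holds if each feature is the sum of a function satisfying Assumption 1 and a primitive of a function of bounded variation.*

By the last statement, isolated kinks, as in saturation or dead-zone terms, do not affect the rate.

### 3.4 Asymptotic inference for the selected BLA

For $\beta>1$ the features are continuously differentiable. Put
$$v_M(\mu)=\frac{M\sigma^2}{1-a}\|\nabla_\mu\xi_{j,\mathcal S}\|_2^2 ,$$
so that $v_M/M$ is the Cramér–Rao variance for the inference views.

**Theorem 3 (Uniform normal limit).** *Suppose that Assumption 1 holds with $\beta>3/2$, or with $\beta=3/2$ and $\lambda<1$. There are estimators $\widehat\xi$ and $\widehat v$ such that, uniformly over $\mathcal M_{\mathcal S}(\kappa)$,*
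$$\widehat\xi-\xi_{j,\mathcal S}=(\nabla_\mu\xi_{j,\mathcal S})^\top(\bar V-\mu)+o_p(M^{-1/2})\tag{1}$$
*and $\widehat v-v_M\to_p0$. Hence $\widehat\xi\pm z_{1-\alpha/2}\sqrt{\widehat v/M}$ has coverage tending to $1-\alpha$, uniformly over those $\mu\in\mathcal M_{\mathcal S}(\kappa)$ with $v_M(\mu)\ge\kappa$.*

No derivative bounds on the trajectory are required.

## 4 Lower Bounds

The following bounds apply to all procedures, including randomized ones, that use the entire data set with the model fixed in advance. The losses are therefore caused neither by thinning nor by selection. Throughout this section, $\psi$ is any nonnegative, nonzero smooth weight. The proofs are in Appendix B.

### 4.1 The frequency limit

**Theorem 4 (Lower bound at every frequency).** *For all large $M$, all $\omega\ge1$ and $g(u)=\cos(\omega u)$,*
$$\inf_{\widehat T}\sup_{\mu\in\mathcal M}\big[\mathbb E\{\widehat T-T(g)\}^2\big]^{1/2}\ge cR_M(\omega).$$

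Together with Theorem 1, this shows that the design entry of a Fourier feature is uniformly consistently estimable if and only if $\omega=o(\Omega_M)$.

### 4.2 The smoothness limit

Consider the feature
$$\theta^\dagger(u)=1+\sum_{l\ge1}w(3^{-l})\{1+\cos(3^l\pi u)\},$$
which does not depend on $M$. Take the one-term model with the single weight $\psi$, so that $\xi=y/T(\theta^\dagger)$. Since $\theta^\dagger\ge1$, this coefficient is well identified on all of $\mathcal M$.

**Theorem 5 (Lower bound for BLA inference).** *The feature $\theta^\dagger$ satisfies Assumption 1, and the following hold.*

*(a) Let $\alpha<1/2$. There is $c>0$ such that any intervals with $\liminf_M\inf_{\mu\in\mathcal M}\mathbb P(\xi\in I_M)\ge1-\alpha$ satisfy*
$$\liminf_{M\to\infty}\sup_{\mu\in\mathcal M}\mathbb P\{|I_M|\ge c\ell_M\}\ge\tfrac12-\alpha .$$

*(b) If $1<\beta<3/2$, or if $\beta=3/2$ and $\lambda\ge1$, no estimator satisfies (1) uniformly over $\mathcal M$.*

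*Both statements remain true when $\mathcal M$ is restricted to strictly increasing vectors with increments at most $C/M$, for a suitable $C$.*

The worst-case behavior over libraries satisfying Assumption 1 is therefore as follows.

| Regularity | Optimal order of length | Expansion (1) |
|---|---|---|
| $\beta>3/2$, or $\beta=3/2$ and $\lambda<1$ | $M^{-1/2}$ | attainable |
| $\beta=3/2$ and $\lambda=1$ | $M^{-1/2}$ | unattainable |
| $\beta<3/2$, or $\beta=3/2$ and $\lambda>1$ | $M^{-\beta/3}(\log M)^{\lambda-2\beta/3}$ | unattainable |

### 4.3 The role of monotonicity

Monotonicity is often used only through the bound it gives on total variation. Here that would lose a logarithm. Let
$$\mathcal V=\Big\{\mu\in[0,1]^M:\sum_m|\mu_{m+1}-\mu_m|\le1\Big\}.$$

**Proposition 1 (Bounded variation is harder).** *There are $c,C>0$ such that, for large $M$ and $C(M\log M)^{1/3}\le\omega\le\Omega_M$, the minimax root mean squared error for $T(\cos(\omega\,\cdot))$ over $\mathcal V$ is at least $c$.*

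## 5 Conclusion

We determined the range of libraries for which PSI-SINDy's primary target admits root-$M$ inference uniformly over scalar autonomous dynamics. The critical second-difference modulus is $h^{3/2}\log(1/h)$, and the optimal interval length is now known up to constants on both sides of it.

The results assume independent Gaussian noise of known variance, a known state range, and fixed $K$ and $P$. The constants have not been optimized, and we make no claim about performance at moderate $M$. The lower bounds concern the worst feature in each class. Their trajectories vary with $M$ and have no uniform bound on higher derivatives, so they do not preclude faster rates under such a bound.

# Appendices

## A Mono-SINDy construction and proofs

### A.1 Band-limited functions and Gaussian correction

We use Bernstein's inequality (Boas, 1954, Chapter 11). If $h\in L^r(\mathbb R)$, $r\in\{1,\infty\}$, has spectrum in $[-\omega,\omega]$, then $h$ extends to an entire function and $\|h'\|_r\le\omega\|h\|_r$. Summing the Taylor series in the imaginary direction gives
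$$\|h(\cdot+z)\|_r\le e^{\omega|\operatorname{Im}z|}\|h\|_r,\qquad z\in\mathbb C.\tag{A.1}$$
Let $p$ be the probability density proportional to $\{\sin(y/4)/y\}^4$. It is even, has spectrum in $[-1,1]$, and has a finite second moment $m_2$. Write $p_U(y)=Up(Uy)$.

The next lemma is the standard Gaussian correction.

**Lemma A.1.** *Let $H$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with $|H(z)|\le Ce^{C|z|}$. Let $Y_i\sim N(b_i,\tau_i^2)$ be independent. With independent standard normal variables $Z_i,Z_i'$, put $\zeta_i=Z_i+\mathrm iZ_i'$ and $\widetilde H(y)=\mathbb EH((y_i+\mathrm i\tau_iZ_i')_i)$. Then $\widetilde H$ is real, and*
$$\mathbb E\widetilde H(Y)=H(b),\qquad \mathbb E\widetilde H(Y)^2\le\mathbb E|H((b_i+\tau_i\zeta_i)_i)|^2 .$$

*Proof.* The function $\widetilde H$ is real because $H(\bar z)=\overline{H(z)}$ and $Z'$ is symmetric. Each $\zeta_i$ is rotation invariant, so the mean value property gives the expectation. Jensen's inequality gives the second moment. ∎

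### A.2 The one-sided correction

*Proof of Lemma 1.* For $\Delta\in\mathbb C$, define
$$p_U(y;\Delta)=\tfrac12\{p_U(y-\sqrt\Delta)+p_U(y+\sqrt\Delta)\}=\sum_{l\ge0}\frac{\Delta^l}{(2l)!}p_U^{(2l)}(y).$$
The series converges absolutely in $L^1$ by Bernstein's inequality. Define a complex measure on $[0,\infty)$ by
$$\int h\,d\nu_{U,\Delta}=h(0)+\int_{\mathbb R}h(y^2)\{p_U(y;\Delta)-p_U(y)\}\,dy .$$
By (A.1), its total variation is at most $3e^{U|\operatorname{Im}\sqrt\Delta|}$. Set
$$G(z,\Delta_1,\dots,\Delta_J)=\int g\Big(z+\sum_i\epsilon_iu_i\Big)\prod_i\nu_{U_i,\Delta_i}(du_i).$$
The power series show that $G$ is entire and real on $\mathbb R^{J+1}$. Moreover,
$$|G(z,\Delta)|\le3^J\exp\Big\{|\operatorname{Im}z|+\sum_iU_i|\operatorname{Im}\sqrt{\Delta_i}|\Big\}.\tag{A.2}$$
We take $\widehat g=\widetilde G(Y_0,\dots,Y_J)$, which has mean $G(z,\Delta)$ by Lemma A.1.

**Bias.** Let $\Delta_i\ge0$. On bounded functions with spectrum in $[-1,1]$, with the supremum norm, consider the operators
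$$A_ih(z)=\int h(z+\epsilon_iu)\,\nu_{U_i,\Delta_i}(du),\qquad S_ih(z)=h(z+\epsilon_i\Delta_i).$$
Write $h_z(u)=h(z+\epsilon_iu)$, and let $X$ have density $p_{U_i}$. Then
$$A_ih(z)=\mathbb Eh_z\big((\sqrt{\Delta_i}+X)^2\big)-\mathbb E\{h_z(X^2)-h_z(0)\}.$$
Since $\|h'\|_\infty\le\|h\|_\infty$, we have $\|A_i\|\le1+m_2U_i^{-2}$. Furthermore,
$$\begin{aligned}(A_i-S_i)h(z)={}&\mathbb E\{h_z(\Delta_i+X^2+2\sqrt{\Delta_i}X)-h_z(\Delta_i+X^2)\}\\&+\mathbb E\{h_z(\Delta_i+X^2)-h_z(\Delta_i)-h_z(X^2)+h_z(0)\}.\end{aligned}$$
By the symmetry of $X$, the first expectation is at most $2\Delta_i\mathbb EX^2\|h''\|_\infty$ in absolute value. The second is a mixed difference, bounded by $\Delta_i\mathbb EX^2\|h''\|_\infty$. Thus $\|A_i-S_i\|\le3m_2\Delta_iU_i^{-2}$, and telescoping gives
$$\Big\|\prod_iA_i-\prod_iS_i\Big\|\le3m_2e^{2m_2}\sum_i\Delta_iU_i^{-2}.$$
Applying this to $g$ proves the bias bound.

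**Second moment.** For $\Delta\ge0$ and $u\in\mathbb C$,
$$|\operatorname{Im}\sqrt{\Delta+u}|^2=\tfrac12(|\Delta+u|-\Delta-\operatorname{Re}u)\le|u| .$$
Young's inequality gives $2U_i\sqrt{\tau_i|\zeta_i|}\le|\zeta_i|^2/4+2(U_i^4\tau_i^2)^{1/3}$. Also, $\mathbb Ee^{|\zeta_i|^2/4}=2$ and $\mathbb Ee^{2\tau_0|Z_0'|}\le2e^{2\tau_0^2}$. Lemma A.1 and (A.2) now give the stated bound. ∎

### A.3 The weak-design estimator

For an index interval $B$, let $\bar\mu_B$ be the average of $\mu$ on $B$, and let $d_B=\max_B\mu-\min_B\mu$. Monotonicity gives $\sum_Bd_B\le1$ for disjoint intervals.

**Plain blocks.** On a block $B$ of length $n\ge\omega^2$, estimate every $g(\mu_m)$ by $\widetilde g$ evaluated at the average of $V_3$ over $B$. This statistic has mean $g(\bar\mu_B)$ and, by (A.1), second moment at most $2e^{2s^2}$. The resulting estimate of $\sum_{m\in B}\psi(t_m)g(\mu_m)$ satisfies
$$\text{variance}\le Cn^2,\qquad |\text{bias}|\le Cn\omega d_B\min\{1,\ \omega d_B+n/M\}.\tag{A.3}$$
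The first bound in the minimum uses $\|g'\|_\infty\le\omega$. For the second, expand $g$ about $\bar\mu_B$ and use $\|g''\|_\infty\le\omega^2$. In the linear term, $\sum_{m\in B}(\mu_m-\bar\mu_B)=0$ and $\psi(t_m)$ varies by $O(n/M)$ over $B$.

*Proof of Theorem 1.* We estimate $MT(g)$, divide by $M$, and truncate to $[-\|\psi\|_\infty,\|\psi\|_\infty]$. Truncation cannot increase the error, and it allows us to assume that $M$ is large. If $\omega>\Omega_M$, take $\widehat T=0$. Otherwise let $n$ be the power of two with $\omega^2\le n<2\omega^2$.

If $\omega\le M^{1/4}$, use consecutive plain blocks and discard the last incomplete one. By (A.3) and independence, the error is $O(n\omega/M+\sqrt{n/M})=O(\omega/\sqrt M)$.

Now let $M^{1/4}<\omega\le\Omega_M$. Choose $L=2^J$ with $c_0\log M/2<L\le c_0\log M$, where $c_0$ is fixed below.

**Screening.** Partition the indices into stretches $Q_1,Q_2,\dots$ of length $nL^6$. Discard the first and last complete stretches and the remainder. This changes $T(g)$ by $O(nL^6/M)=o(\omega/\sqrt M)$.

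For each remaining stretch, put $D_r=\bar\mu_{Q_{r+1}}-\bar\mu_{Q_{r-1}}$. Then $d_{Q_r}\le|D_r|$ and $\sum_r|D_r|\le2$. Let $\widehat D_r$ be the same contrast of $V_2$, and let $\eta=1/(\omega L^2)$. Call $Q_r$ *active* if $|\widehat D_r|>\eta$.

The event $E=\{\max_r|\widehat D_r-D_r|\le\eta/2\}$ fails with probability at most $2Me^{-L^2/(16s^2)}=o(1/M)$. Because of the truncation, its complement contributes $o(1/M)$ to the mean squared error. We now condition on a value of $V_2$ in $E$. Then:

- inactive stretches have $d_{Q_r}\le3\eta/2$;
- there are at most $4/\eta=4\omega L^2$ active stretches;
- on an active stretch, the sign of $\widehat D_r$ is the direction of $\mu$.

**Inactive stretches.** Use plain blocks of length $n$. Since $n/M\le L^{-2}$, (A.3) gives total bias $O(n\omega/L^2)$ and total variance $O(Mn)$.

**Active stretches.** Split each into roots of length $n/L$, and bisect each root $J$ times. An index $m$ then lies in a chain $I_0\supset\dots\supset I_J$ with $|I_i|=2^{-i}n/L$.

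Suppose that $\mu$ is nondecreasing. Put $z=\omega\bar\mu_{I_0}$, and let $\Delta_i\ge0$ be $\omega/2$ times the right-half average of $\mu$ on $I_{i-1}$ minus its left-half average. Set $\epsilon_i=1$ if $I_i$ is the right half, and $\epsilon_i=-1$ otherwise. In the nonincreasing case, reverse the signs of both $\Delta_i$ and $\epsilon_i$. In either case,
$$\omega\bar\mu_{I_J}=z+\sum_{i=1}^J\epsilon_i\Delta_i .$$
The corresponding contrasts of $V_3$ are orthogonal, hence independent, with $\tau_0^2\le s^2L$ and $\tau_i^2\le s^22^iL$. Estimate $g(\mu_m)$ by applying Lemma 1 to $g(\cdot/\omega)$ with
$$U_i^2=2^{-3i/4}L .$$
These values satisfy $\sum_iU_i^{-2}\le L^{-1}\sum_{i\le J}2^i\le2$.

Since $\Delta_i\le\omega d_{I_{i-1}}/2$, the sum of $\Delta_i$ over all active indices $m$ is at most $2^{-i}n\omega/L$. The total bias from Lemma 1 is therefore at most
$$C\sum_{i=1}^J\frac{2^{-i}n\omega}{LU_i^2}=\frac{Cn\omega}{L^2}\sum_{i=1}^J2^{-i/4}=O(n\omega/L^2).$$
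Replacing $\mu_m$ by $\bar\mu_{I_J}$ adds at most $C\omega|I_J|=Cn\omega/L^2$ in total.

Next, $(U_i^4\tau_i^2)^{1/3}\le s^{2/3}2^{-i/6}L$. Each estimate thus has second moment at most $e^{C_1L}$, where $C_1$ depends only on $s$. Fix $c_0=1/(20C_1)$, so that $e^{C_1L}\le M^{1/20}$. There are at most $4\omega L^9$ roots, and they use disjoint observations. Their total variance is at most
$$C\omega L^9(n/L)^2M^{1/20}=o\{(n\omega/L^2)^2\},$$
because $\omega>M^{1/4}$.

Adding the contributions and dividing by $M$ gives the error $O\{\sqrt{n/M}+n\omega/(ML^2)\}=O(R_M(\omega))$. ∎

### A.4 Finite-sample BLA intervals

*Proof of Theorem 2.* Let $\theta$ satisfy Assumption 1. For $0<h\le1$ and $y\in\mathbb R$, its second difference with step $hy$ is at most $Cw(h)(1+y^2)$. Since $p$ is even and has a finite second moment,
$$\|\theta-\theta*p_{2^l}\|_\infty\le Cw(2^{-l}).$$
Put $g_0=\theta*p_1$ and $g_l=\theta*p_{2^l}-\theta*p_{2^{l-1}}$. Then $\theta=\sum_{l\ge0}g_l$ and $g_l\in Cw(2^{-l})\mathcal B_{2^l}$.

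Apply Theorem 1, after rescaling, to each $g_l$ with $2^l\le\Omega_M$, and add the estimates. By Minkowski's inequality, the root mean squared error is at most
$$\frac C{\sqrt M}\sum_{2^l\le\Omega_M}2^lw(2^{-l})+\frac C{\Omega_M^3}\sum_{2^l\le\Omega_M}8^lw(2^{-l})+Cw(1/\Omega_M).\tag{A.4}$$
The middle term is $O(w(1/\Omega_M))$. For $\beta>1$, the first term is $O(M^{-1/2})$. For $\beta\le1$, it is
$$O(M^{-1/2}\Omega_M^{1-\beta}\log^{|\lambda|+1}M)=o(w(1/\Omega_M)).$$
Hence (A.4) is $O(\ell_M)$.

A primitive of a function of bounded variation is an affine function plus an integral of hinges $(u-v)_+$ against a finite signed measure. The affine part is estimated by substituting $\bar V$ for $\mu$. For the hinges we use an excess-mass representation in the manner of Müller and Sawitzki (1991). Splitting $\psi$ into its positive and negative parts, assume $\psi\ge0$. By monotonicity,
$$T((\cdot-v)_+)=\max_B\frac1M\sum_{m\in B}\psi(t_m)(\mu_m-v),$$
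where $B$ ranges over possibly empty index intervals. By Doob's inequality, substituting $\bar V$ changes the right side by $O(M^{-1/2})$ in $L^2$, uniformly in $v$.

Estimate $y$ by substituting $\bar V$ as well. We then have $\mathbb E\|(\widehat y,\widehat W)-(y,W)\|_2^2\le C_2^2\ell_M^2$ on $\mathcal M$. By Markov's inequality, the ball of radius $C_2\ell_M/\sqrt\alpha$ about $(\widehat y,\widehat W)$ contains $(y,W)$ with probability at least $1-\alpha$.

Let $I_{j,\mathcal S}$ be the smallest closed interval containing the values of $\Xi_{j,\mathcal S}$ at the points of this ball where it is defined. This gives simultaneous coverage. On $\mathcal M_{\mathcal S}(\kappa)$, the map $\Xi_{\mathcal S}$ is uniformly Lipschitz on a neighborhood of $(y,W)$ of fixed radius. The ball lies in that neighborhood with probability tending to one, which gives the length bound. ∎

### A.5 The normal limit

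*Proof of Theorem 3.* The hypothesis gives $w(1/\Omega_M)=o(M^{-1/2})$ and $\sum_l2^lw(2^{-l})<\infty$. By Bernstein's inequality, $\sum_lg_l'$ converges uniformly, so $\theta'$ is bounded and uniformly continuous.

Choose $\omega_0=2^{l_0}\asymp\log M$ and put $g=\sum_{l\le l_0}g_l$. Estimate $T(\theta-g)$ as in Appendix A.4. The sums in (A.4) now start at $l_0+1$, so the error is $o(M^{-1/2})$.

Estimate $T(g)$ from $\bar V$, using plain blocks of length $n=\lceil M^{1/4}\rceil$. Since $g$ and $g'$ are uniformly bounded, the bias is $O(n/M)$. Put $e=\bar V-\mu$. The first-order Taylor remainder of $g$ at $\bar\mu_B$, with complex increment $u$, is at most $C\omega_0^2|u|^2e^{\omega_0|u|}$. Applying Lemma A.1 to this remainder shows that
$$\widetilde g(\bar\mu_B+\bar e_B)-g(\bar\mu_B)-g'(\bar\mu_B)\bar e_B$$
has mean zero and second moment $O(\omega_0^4/n^2)$. These terms are independent across blocks, so they contribute variance $O(\omega_0^4/(nM))=o(1/M)$.

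The linear part is $M^{-1}\sum_B\sum_{m\in B}\bar\psi_Bg'(\bar\mu_B)e_m$, where $\bar\psi_B$ is the block average of $\psi(t_m)$. We have $\|g'-\theta'\|_\infty\to0$ and $M^{-1}\sum_B\sum_{m\in B}|\mu_m-\bar\mu_B|\le n/M$. Its coefficients therefore approach $\psi(t_m)\theta'(\mu_m)$ in mean square over $m$. Consequently, uniformly over $\mathcal M$,
$$\widehat W_{kj}-W_{kj}=\frac1M\sum_m\psi_k(t_m)\theta_j'(\mu_m)e_m+o_p(M^{-1/2}).$$
The corresponding identity for $\widehat y$ is exact. Taylor expansion of $\widehat\xi=\Xi_{j,\mathcal S}(\widehat y,\widehat W)$ and the chain rule give (1).

Let $\widehat\mu$ consist of the block averages of $\bar V$, clipped to $[0,1]$ and set to zero on the remainder. Then $M^{-1}\|\widehat\mu-\mu\|_1\to_p0$ uniformly. The features and their derivatives are bounded and uniformly continuous, so the chain-rule formula for $\nabla_\mu\xi_{j,\mathcal S}$ gives $v_M(\widehat\mu)-v_M(\mu)\to_p0$. Take $\widehat v=v_M(\widehat\mu)$. Both estimators may be defined arbitrarily when an estimated design is rank deficient, since this has vanishing probability.

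The leading term of (1) is exactly $N(0,v_M/M)$, which proves the coverage statement. ∎

## B Proofs of the lower bounds

### B.1 Two indistinguishable families of staircases

Let $\omega\ge M^{1/4}$, $\delta=\pi/\omega$ and $q=2\lceil\log_2M\rceil$. Fix a time interval on which $\psi\ge\|\psi\|_\infty/2$, containing $M_0\asymp M$ grid points. Put
$$N=\Big\lfloor\frac{\min(\omega,\sqrt M)}{2\pi q}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac{\sigma^2}{10q\delta^2},\frac{M_0}{10N}\Big\}\Big\rfloor .$$
For large $M$ both are positive, and
$$nN/M\asymp\min\{1,\omega^3/(M\log^2M)\}.\tag{B.1}$$

Place $N$ consecutive segments of $10n$ points in the interval. Given $B_i\in\{0,\dots,q\}$, define $\mu$ on segment $i$ as follows:

- over the first $n$ points, it rises linearly from $(i-1)q\delta$ to $\{(i-1)q+B_i\}\delta$;
- over the next $8n$ points, it stays constant;
- over the last $n$ points, it rises linearly to $iq\delta$.

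Extend $\mu$ by constants on both sides. It is nondecreasing, with values in $[0,1/2]$. On segment $i$ it has the form $\mu_m=c_m+B_i\delta\chi_m$, where $c_m$ and $\chi_m\in[0,1]$ are deterministic.

Under the prior $\Pi_\pm$, the $B_i$ are independent with probabilities $2^{-q}\binom qb\{1\pm(-1)^b\}$. They are even under $\Pi_+$ and odd under $\Pi_-$. Under both priors they have mean $q/2$ and variance $q/4$. Let $P_\pm$ be the resulting laws of the data.

**Lemma B.1.** *We have $\mathrm{TV}(P_+,P_-)\le1/M$. Suppose also that $h(b\delta)=(-1)^b\|h\|_\infty$ for all integers $b$. Then there is a constant $T_0$ such that, with probability one under $\Pi_\pm$,*
$$\pm\{T(h)-T_0\}\ge2\|\psi\|_\infty\|h\|_\infty\,nN/M .$$

*Proof.* On segment $i$, the projection of the data on $\chi$ is sufficient for $B_i$. After standardization it is $N(B_i\rho,1)$, with $\rho^2\le10n\delta^2/\sigma^2\le1/q$. Writing $\phi$ for the standard normal density, the total variation distance for one segment is
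$$2^{-q}\Big\|\sum_b(-1)^b\binom qb\phi(\cdot-b\rho)\Big\|_1\le2^{-q}\rho^q\|\phi^{(q)}\|_1\le2^{-q}\rho^q\sqrt{q!}\le2^{-q}\le M^{-2}.$$
The first inequality bounds a $q$th difference by a $q$th derivative. The second uses the $L^2$ norm of the $q$th Hermite polynomial. Summing over the segments proves the first claim.

Let $T_0$ be the contribution to $T(h)$ from outside the segments. As $q$ is even, $h(\mu_m)=\pm\|h\|_\infty$ on every plateau. Each segment therefore contributes at least $(4n-2n)\|\psi\|_\infty\|h\|_\infty/M$ to $\pm T(h)$. ∎

### B.2 The frequency limit

*Proof of Theorem 4.* We use Le Cam's bound. If the target values under two priors lie in half-lines at distance $2d$, and the data laws are at total variation distance at most $1-c$, then the minimax root mean squared error is at least $d\sqrt{c/2}$.

First compare the constant vectors at levels $1/(4\omega)$ and $1/(4\omega)+\min(M^{-1/2},\omega^{-1})/4$. Their Euclidean distance is at most $1/4$, so the total variation distance is bounded away from one. Their targets differ by at least $c\min(1,\omega/\sqrt M)$. This proves the theorem for $\omega\le M^{1/4}$.

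For $\omega>M^{1/4}$, Lemma B.1 with $h(u)=\cos(\omega u)$ and (B.1) give the additional lower bound $c\min\{1,\omega^3/(M\log^2M)\}$. ∎

### B.3 The smoothness limit

*Proof of Theorem 5.* The second difference of $\theta^\dagger$ with step $h$ is at most
$$\sum_lw(3^{-l})\min(4,\pi^29^lh^2)\le Cw(h),$$
so Assumption 1 holds.

**Separation of the targets.** Choose $l_*$ with $\Omega_M\le\omega:=3^{l_*}\pi<3\Omega_M$, and use the priors of Appendix B.1. Then $nN\asymp M$ and $Nq\delta\to1/2$. The increments of $\mu$ are at most $q\delta/n=O(1/M)$.

Write $\theta^\dagger=\theta_{\rm lo}+\theta_{\rm hi}$, where $\theta_{\rm hi}(u)=\sum_{l\ge l_*}w(3^{-l})\cos(3^l\pi u)$. Put $H=\|\theta_{\rm hi}\|_\infty\asymp w(1/\Omega_M)$. Powers of three are odd, so $\theta_{\rm hi}(b\delta)=(-1)^bH$, and Lemma B.1 applies to $\theta_{\rm hi}$.

At a point of segment $i$, each cosine in $\theta_{\rm lo}$ has the form $\cos(u+B_i\vartheta)$ with $0\le\vartheta\le\pi/3$. Its expectations under the two priors differ by at most
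$$2\,|(1-e^{\mathrm i\vartheta})/2|^q\le2^{1-q}\le2M^{-2}.$$
Hence the two means of $T(\theta_{\rm lo})$ differ by $O(M^{-2})$.

The function $\theta_{\rm lo}$ has Lipschitz constant at most $\Lambda=\pi\sum_{l<l_*}3^lw(3^{-l})$. The contribution of segment $i$ to $T(\theta_{\rm lo})$ is thus a Lipschitz function of $B_i$ with constant $Cn\delta\Lambda/M$. Under either prior,
$$\operatorname{Var}T(\theta_{\rm lo})\le CNq(n\delta\Lambda/M)^2\le C\Lambda^2/M,$$
using $qn\delta^2\le\sigma^2$ and $nN\le M$. Similarly, $y$ has variance $O(1/M)$. Being affine in the $B_i$, it has the same mean $y_0$ under both priors. Summation by parts gives
$$y=\sum_{m\ge2}\psi(t_m)(\mu_m-\mu_{m-1})+O(1/M),$$
so $y_0\asymp1$.

Put $W=T(\theta^\dagger)$ and $W_0=T_0+\mathbb E_+T(\theta_{\rm lo})$, with $T_0$ from Lemma B.1. Both are bounded above and away from zero. Under $\Pi_\pm$ we have shown that
$$y=y_0+O_{L^2}(M^{-1/2}),\qquad W=W_0\pm D+X,\tag{B.2}$$
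where $cH\le D\le CH$, $\mathbb E_\pm X=O(M^{-2})$ and $X=O_{L^2}(\Lambda/\sqrt M)$.

**Part (a) when $\sqrt M H\to\infty$.** The calculation following (A.4) gives $\Lambda/\sqrt M=o(H)$. Put $\xi_0=y_0/W_0$. By (B.2), with probability tending to one, $\xi\le\xi_0-cH$ under $\Pi_+$ and $\xi\ge\xi_0+cH$ under $\Pi_-$.

Coverage and Lemma B.1 imply that $I_M$ meets both half-lines with $P_+$-probability at least $1-2\alpha-o(1)$. Its length is then at least $2cH\asymp\ell_M$. Some $\mu$ in the support of $\Pi_+$ attains at least this probability.

**Part (a) in the remaining cases.** Here $\sqrt MH$ is bounded, so $\ell_M\asymp M^{-1/2}$ and $\theta^\dagger$ is continuously differentiable. Compare the trajectories $x^0(t)=(1+t)/3$ and $x^0+\epsilon u/\sqrt M$, with $u$ smooth. Both are increasing for large $M$. The difference of their targets, multiplied by $\sqrt M$, tends to
$$-\frac{\epsilon}{W^0}\int_0^1\{\psi'+\xi^0(\theta^\dagger)'(x^0)\psi\}\,u\,dt,$$
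where $W^0$ and $\xi^0$ are the limits of $W$ and $\xi$ at $x^0$.

The expression in braces is not identically zero. Otherwise $\psi$ would solve a homogeneous linear first-order equation with $\psi(0)=0$, and would vanish. Choose $u$ so that the integral is nonzero, and then choose $\epsilon>0$ so that the total variation distance is at most $1/2-\alpha$. The interval must contain both targets with probability at least $1/2-\alpha-o(1)$.

**Part (b).** Since $\beta>1$, both $\Lambda$ and $v_M$ are bounded. If $\sqrt MH\to\infty$, expansion (1) would give asymptotically valid intervals of length $O(M^{-1/2})$, contradicting (a).

It remains to treat $\beta=3/2$ and $\lambda=1$, where $H\asymp M^{-1/2}$. By (B.2) and a second-order expansion of $y/W$, the variable $Z_M=\sqrt M(\xi-\xi_0)$ is bounded in $L^2$, and $\mathbb E_-Z_M-\mathbb E_+Z_M\ge c$ for large $M$. If (1) held, then
$$\sqrt M(\widehat\xi-\xi_0)=Z_M+\sqrt M(\nabla_\mu\xi)^\top(\bar V-\mu)+o_p(1).$$
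The second term on the right is centered and bounded in $L^2$. Along a subsequence, the statistic on the left would therefore have weak limits with different means under the two priors. This contradicts $\mathrm{TV}(P_+,P_-)\to0$.

**Strictly increasing trajectories.** All priors above are finitely supported on vectors with increments $O(1/M)$. Adding $\epsilon_Mt_m$ to every vector makes it strictly increasing and leaves the total variation distances unchanged. For sufficiently small $\epsilon_M>0$, the targets change by $o(M^{-1/2})$. This proves the last assertion. ∎

### B.4 Bounded-variation trajectories

*Proof of Proposition 1.* Keep $\delta$, $q$ and $M_0$ as in Appendix B.1. By Poisson summation, $\sum_{b\in\mathbb Z}p(b)e^{\mathrm ib\vartheta}$ equals one at $\vartheta=0$ and vanishes for $|\vartheta-\pi|\le2$. Hence $p(b)\{1\pm(-1)^b\}$ are probability distributions on the even and odd integers, with finite variances. The signed measure $\nu$ with masses $(-1)^bp(b)$ has total variation one, and its Fourier transform vanishes on $[-2,2]$.

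Choose $k\in L^1$ whose Fourier transform is $1/(\mathrm i\vartheta)$ for $|\vartheta|\ge2$. Such a function exists because any smooth extension of this multiplier is square integrable together with its derivative. If $\phi_\tau$ is the $N(0,\tau^2)$ density, then $\nu*\phi_\tau=k^{*q}*\nu*\phi_\tau^{(q)}$. Consequently,
$$\|\nu*\phi_\tau\|_1\le(\|k\|_1\sqrt q/\tau)^q\le2^{-q}\qquad\text{when }\tau^2\ge4\|k\|_1^2q.\tag{B.3}$$

Place $N=\lfloor c_1\omega\rfloor$ segments of $n=\lfloor M_0/N\rfloor$ points in the time interval of Appendix B.1. Let $u_0$ be the even multiple of $\delta$ nearest to $1/2$. Set $\mu=u_0+B_i\delta$ on segment $i$ and $\mu=u_0$ elsewhere, with the $B_i$ drawn independently from the even or the odd distribution.

For small fixed $c_1$, the law of large numbers gives $\delta\sum_i|B_i|\le1/4$, and hence $\mu\in\mathcal V$, with probability tending to one. Conditioning on this event changes each data law by $o(1)$ in total variation.

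The average over a segment is sufficient for $B_i$. In units of $\delta$, its noise variance is $\tau^2=\sigma^2/(n\delta^2)\ge c\omega^3/M$. Thus (B.3) applies once $\omega^3\ge CM\log M$, and the two data laws are at distance at most $N2^{-q}+o(1)\to0$. The target is constant under each prior, and its two values differ by at least $\|\psi\|_\infty nN/M\ge c$. Le Cam's bound completes the proof. ∎
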